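# Can Stochastic Volatility Look Constant at Every Price Level? A Threshold at Smoothness One Quarter

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed time span, the Florens-Zmirou estimator averages the variance of a price over its visits to a level. We ask whether departures from a level dependent specification can cancel in this average. Suppose that the variance has positive càdlàg paths in the Sobolev space $H^{1/4}$, and that the fitted specification has a Hölder limit of order greater than $1/2$. Then no cancellation occurs at almost any level: for bandwidths $\xi_n\to0$ with $n\xi_n^2\to\infty$, a statistic based on that one level diverges whenever the variance departs from the fit during a positive amount of local time there. This fails for every smoothness below $1/4$. We construct an adapted, nonconstant variance whose averages are, with probability arbitrarily close to one, exactly the same at all visited levels. The main tool is a pathwise theorem: almost surely, the map from a weight function to the corresponding weighted Brownian local time is injective on $H^s$ if and only if $s\ge1/4$.

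## 1. Introduction

Level dependent volatility models take the variance of an asset price to be a function of the price itself. Option prices depend on this function, so its form should be tested. Corradi and White (1999) do so for a diffusion observed at $n$ equally spaced times in $[0,1]$. They compare a parametric fit with the kernel estimator of Florens-Zmirou (1993, FZ hereafter), which averages the squared increments that start near a chosen level. They treat a variance depending on time with a different estimator.

In practice we do not know which kind of heteroskedasticity is present, and the variance may be stochastic. The FZ estimator then converges to an average of the values that the variance takes on its visits to the level. An average can agree with the null hypothesis although its terms do not. This raises our question: can a varying variance produce exactly the FZ limit of a constant one, at all levels at once?

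The answer depends on the roughness of the variance. For paths of Sobolev smoothness at least $1/4$, the FZ limit has a quadratic variation *as a function of the level*, which measures the dispersion hidden in the averages. Where there is such dispersion, the limit can agree with a Lipschitz function only on a null set of levels. This covers positive semimartingale variances, with arbitrary leverage and jumps. Below $1/4$, a variance driven by the local time of the price can cancel its own deviations at every level.

The closest statistical work that we know is Corradi and Distaso (2004). They compare two nonparametric estimators to separate one-factor models from models whose variance depends on factors driven by imperfectly correlated Brownian motions. Other tests for the form of the variance are given by Dette and Podolskij (2008), Podolskij and Rosenbaum (2012) and, for deterministic variances, Brutsche and Riepl (2026). Our concern is what survives when all visits to a level are pooled. We impose no factor structure, and we find the exact Sobolev smoothness needed. Our negative result says nothing against tests that localize in time.

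On the probabilistic side, the quadratic variation of local time in the space variable is due to Bouleau and Yor (1981) and Perkins (1982); see Marcus and Rosen (2008) for the integrated form used here. We need it for weighted local times, with one null set for all weights, including weights chosen after seeing the path. To our knowledge this uniform statement, its sharp range, and the resulting absence of cancellation are new.

Section 2 finds the limit of the FZ estimator. Section 3 gives the results on Brownian local time, and Section 4 applies them to testing. Section 5 concludes. Proofs are in the Appendix.

## 2. Estimating the Variance at a Given Level

We allow the following data generating process (DGP).

**DGP 2.1.** The process $X$ satisfies
$$dX_t=b_t\,dt+\sigma_t\,dW_t,\qquad t\in[0,1],$$
where $W$ is a Brownian motion, $b$ and $\sigma$ are adapted and càdlàg, and $\inf_t\sigma_t>0$ almost surely.

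For $0\le i<n$, put $\Delta_i=X_{(i+1)/n}-X_{i/n}$ and $1_i=1\{|X_{i/n}-x|<\xi_n\}$. Define
$$N_n(x)=\sum_i1_i,\qquad S_n(x)=\frac1{N_n(x)}\sum_i1_i\,n\Delta_i^2,\qquad \hat\sigma_n^2=\sum_i\Delta_i^2 .$$
Thus $S_n$ is the FZ estimator and $\hat\sigma_n^2$ is the realized variance.

Let $L_t(x)$ be the jointly continuous local time of $X$, normalized by $\int_0^t\varphi(X_s)\sigma_s^2ds=\int\varphi(x)L_t(x)dx$. Let $O=\{x:L_1(x)>0\}$, and set
$$\ell(x)=\int_0^1\sigma_t^{-2}\,dL_t(x),\qquad V(x)=\frac{L_1(x)}{\ell(x)}\quad(x\in O).$$
The function $\ell$ is the density of the time spent at each level, and $V(x)$ is the time average of the variance at level $x$. The following extension of FZ's consistency result is routine.

**THEOREM 2.1.** *Let the DGP be as in 2.1, and let $\xi_n\to0$ and $n\xi_n^2\to\infty$. For every $x$, in probability, $N_n(x)/(2n\xi_n)\to\ell(x)$, and $S_n(x)\to V(x)$ on the event $\{x\in O\}$.*

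Hence $S_n(x)$ tends to a proposed value $v(x)$ exactly when
$$\int_0^1\Big(1-\frac{v(X_t)}{\sigma_t^2}\Big)dL_t(x)=0. \tag{2.1}$$
We therefore need to know when a weighted local time can vanish.

## 3. Weighted Local Times of Brownian Motion

Let $B$ be a standard Brownian motion with local time $\Lambda_t(x)$. For $a\in L^2(0,1)$, define $Ta\in L^2(\mathbb R)$ by
$$\int\varphi(x)\,Ta(x)\,dx=\int_0^1\varphi(B_t)\,a_t\,dt,\qquad\varphi\in L^2(\mathbb R).$$
By Cauchy–Schwarz, $\|T\|^2\le\Lambda^*:=\sup_x\Lambda_1(x)$. For bounded Borel $a$, a version is $Ta(x)=\int_0^1a_t\,d\Lambda_t(x)$.

Let $\mathcal R$ be the space of $a\in L^2(0,1)$ such that
$$\iint_{|t-s|\le\delta}(a_t-a_s)^2\,ds\,dt=o(\delta^{3/2})\qquad(\delta\to0). \tag{3.1}$$
It contains $H^{1/4}(0,1)$, where $\iint(a_t-a_s)^2|t-s|^{-3/2}ds\,dt<\infty$, and all Hölder functions of order greater than $1/4$. It also contains functions of finite $p$-variation with $2\le p<4$, since these satisfy $\int(a_{t+u}-a_t)^2dt=O(u^{2/p})$. It therefore contains the paths of semimartingales (Lépingle, 1976).

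**THEOREM 3.1.** *With probability one, the following hold for all $a\in\mathcal R$ simultaneously.*

*(i) For every continuous function $w$,*
$$\lim_{k\to\infty}2^k\int w(x)\big(Ta(x+2^{-k})-Ta(x)\big)^2dx=4\int_0^1w(B_t)\,a_t^2\,dt .$$

*(ii) $a_t=0$ for almost every $t$ such that $Ta(B_t)=0$.*

Part (ii) says that the positive and negative values of $a$ cannot cancel on a set of levels of positive measure.

**COROLLARY 3.2.** *With probability one, for all $s\ge0$, the map $T$ is injective on $H^s(0,1)$ if and only if $s\ge1/4$. Equivalently, the functions $t\mapsto\varphi(B_t)$, $\varphi\in C_c^\infty(\mathbb R)$, are dense in the dual of $H^s(0,1)$ if and only if $s\ge1/4$.*

The exponent has a simple explanation. The weight $\varphi(B_t)$ multiplies local time by $\varphi$. To offset the fluctuations of local time, $\varphi$ must share its smoothness $1/2$, and then $\varphi(B_t)$ has smoothness $1/4$. The theorem shows that no smoother weight, of whatever form, can do the same.

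## 4. Testing a Level Dependent Specification Against Stochastic Volatility

Let $\hat v_n(x)>0$ be the variance at $x$ fitted under the null. A test of the kind proposed by Corradi and White rejects for large values of $\sum_{j\le m}Z_n(x_j)^2$, where
$$Z_n(x)=\sqrt{N_n(x)/2}\,\Big(\frac{S_n(x)}{\hat v_n(x)}-1\Big),$$
and $Z_n(x)=0$ if $N_n(x)=0$.

**ASSUMPTION A.** Almost surely, $t\mapsto\sigma_t^2$ belongs to $\mathcal R$.

**ASSUMPTION B.** For every $x$, $\hat v_n(x)\to v^*(x)$ in probability, where the possibly random function $v^*$ is positive and locally Hölder of order greater than $1/2$.

For the null of constant variance we take $\hat v_n=\hat\sigma_n^2$, and Assumption B holds with $v^*=\int_0^1\sigma_t^2dt$. The event that the fit is wrong at level $x$ is
$$E_x=\Big\{\int_0^1\big(\sigma_t^2-v^*(x)\big)^2dL_t(x)>0\Big\}.$$
Whatever the null model, $E_x$ occurs if $\sigma_t$ is not $dL_t(x)$-almost everywhere constant.

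**THEOREM 4.1.** *Let the DGP be as in 2.1 and let Assumption A hold.*

*(i) Almost surely, for every continuous $w$ with compact support in $O$,*
$$\lim_{k\to\infty}2^k\!\int\! w(x)\big(V(x+2^{-k})-V(x)\big)^2dx=4\!\int\!\frac{w(x)}{\ell(x)^2}\int_0^1\!\Big(1-\frac{V(x)}{\sigma_t^2}\Big)^2dL_t(x)\,dx .$$

*(ii) Almost surely, the following holds for every $v$ that is locally Hölder of order greater than $1/2$. For almost every $x\in O$, we have $V(x)=v(x)$ if and only if $\sigma_t^2=v(x)$ for $dL_t(x)$-almost every $t$.*

*(iii) Let also Assumption B hold, $\xi_n\to0$ and $n\xi_n^2\to\infty$. For Lebesgue-almost every $x$, on the event $E_x$, the ratio $Z_n(x)^2/(n\xi_n)$ converges in probability to a strictly positive limit.*

The exceptional levels in (iii) may depend on the DGP. They are avoided almost surely if $x$ is drawn from a density, independently of the data.

We now show that the exponent in Assumption A cannot be lowered. Fix $\varepsilon\in(0,1)$. Since $\Lambda_1$ is continuous and $\Lambda_1(0)>0$, there are $r,\eta>0$ such that
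$$\Omega_0=\Big\{\min_{|x|\le2r}\Lambda_1(x)\ge\eta/\varepsilon\Big\}$$
has probability at least $1-\varepsilon$. Choose a smooth $f$ with $1_{[-r,r]}\le f\le1_{[-2r,2r]}$. Choose a smooth $g$ with support in $(0,\eta)$, range $[-1/2,1/2]$ and $\int g=0$.

**DGP 4.1.** Let $X_t=B_{A_t}$, where $A$ is the inverse of
$$u\mapsto\int_0^u\big[1+f(B_s)\,g(\Lambda_s(B_s))\big]ds .$$

This is an instance of DGP 2.1, with $b=0$, $L_t=\Lambda_{A_t}$ and
$$\sigma_t^2=\frac1{1+f(X_t)\,g(L_t(X_t))}. \tag{4.1}$$
The variance thus depends only on the current price and the local time already spent there. The irregularity of $\Lambda_s(B_s)$ was studied by Barlow (1982), who proved that it is not a semimartingale.

**THEOREM 4.2.** *Let the DGP be as in 4.1, and let $\hat v_n=\hat\sigma_n^2$.*

*(i) Almost surely, $\sigma^2$ is Hölder of every order below $1/4$, and so lies in $H^s$ for all $s<1/4$.*

*(ii) On $\Omega_0$ we have $\int_0^1\sigma_t^2dt=1$ and $V(x)=1$ for all $x\in O$. Yet, for every $|x|\le r$, the event $E_x$ occurs and $\sigma_t^2$ takes all values in $[2/3,2]$ at times when $X_t=x$.*

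*(iii) Let $\xi_n\to0$ and $n^\beta\xi_n\to\infty$ for some $\beta\in(0,1/2)$. For any distinct $x_1,\dots,x_m$, stably in law on $\Omega_0$,*
$$\big(Z_n(x_j)\big)_{j\le m}\Rightarrow\big(\kappa(x_j)^{1/2}Z_j\big)_{j\le m}.$$
*Here the $Z_j$ are independent standard normals, independent of $X$, while $1\le\kappa\le1+\varepsilon$ on $O$ and $\kappa=0$ elsewhere. In particular, for $c>0$,*
$$\limsup_nP\Big[\sum_{j\le m}Z_n(x_j)^2>c\Big]\le\varepsilon+P\big[(1+\varepsilon)\chi_m^2>c\big].$$

So for any fixed finite set of evaluation points the statistic stays bounded in probability on $\Omega_0$, and all three parts of Theorem 4.1 fail. The amplitude of the variance does not depend on $\varepsilon$, although the disturbance is brief when $\varepsilon$ is small. For a process without drift, some exceptional event is unavoidable.

**PROPOSITION 4.3.** *Let the DGP be as in 2.1 with $b=0$. If almost surely $V=1$ on $O$, then almost surely $\sigma_t=1$ for all $t<1$.*

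## 5. Conclusions

For variance paths in $H^{1/4}$, pooling the visits to a level conceals a misspecification only on a null set of levels. For rougher paths it can conceal one at every level. The distinction is relevant because estimates of the smoothness of volatility are often near $0.1$ (Gatheral, Jaisson and Rosenbaum, 2018). We do not claim that the usual rough volatility models escape detection, only that their path regularity does not exclude it. We also leave open whether $T$ is injective on the Hölder class of order exactly $1/4$.

## Appendix

Throughout, $\psi(u)=(1+|u|)^{-2}$, and $C$ may change from line to line. For functions, $\|\cdot\|$ is the Lebesgue $L^2$ norm; for operators and matrices it is the operator norm. We use the standard facts on local time in Revuz and Yor (1999, chs. VI and XI). In particular, $\Lambda$ is locally Hölder in $(t,x)$ of every order below $1/2$, and $\Lambda^*$ has all moments.

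For Theorems 2.1 and 4.1 we may assume
$$b=0,\qquad K^{-1}\le\sigma_t\le K \tag{A.1}$$
for a constant $K$. Indeed, reset $(b,\sigma)$ to $(0,1)$ from the first time that $|b|+\sigma+1/\sigma$ exceeds $K$. This changes $X$ with probability tending to zero as $K\to\infty$. Girsanov's theorem then removes the drift by an equivalent change of measure. After time 1 we continue $X$ as a Brownian motion.

**LEMMA A.1.** *Under (A.1), uniformly in $c\in\mathbb R$ and $\delta\in(0,1]$,*
$$E\sum_{0\le i\le1/\delta}\psi\big((X_{i\delta}-c)/\sqrt\delta\big)\le C\delta^{-1/2}.$$
*The same bound holds for the expected number of intervals $[i\delta,(i+1)\delta]$, $i\le1/\delta$, in which $X$ hits $c$.*

**Proof.** Tanaka's formula gives $\sup_yEL_2(y)\le C$. So the expected time spent in an interval before time 2 is at most $C$ times its length. By the maximal inequality, $X$ moves by at most $2K\sqrt\delta$ during a step with conditional probability at least $3/4$. Hence the expected number of $X_{i\delta}$ in any interval of length $\sqrt\delta$ is at most $C\delta^{-1/2}$. Summing over such intervals gives the first claim. The maximal inequality also bounds the conditional probability of hitting $c$ in step $i$ by $C\psi((X_{i\delta}-c)/\sqrt\delta)$. □

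**Proof of Theorem 2.1.** Let $Y$ be càdlàg. The map $y\mapsto\int_0^tY_s\sigma_s^{-2}dL_s(y)$ is continuous, because the integrand is a uniform limit of step functions. Also, $1_{\lfloor ns\rfloor}=1\{|X_s-x|<\xi_n\}$ except in steps where $X$ hits $x\pm\xi_n$. By Lemma A.1 these steps have total length $O_p(n^{-1/2})=o_p(\xi_n)$. The occupation formula therefore gives
$$\frac1{2\xi_n}\int_0^t1_{\lfloor ns\rfloor}Y_s\,ds\to\int_0^tY_s\sigma_s^{-2}dL_s(x)\quad\text{in probability.} \tag{A.2}$$
Take $Y=1$ and $Y=\sigma^2$. It remains to note that $\sum_i1_i\,n(\Delta_i^2-\int_{i/n}^{(i+1)/n}\sigma_s^2ds)$ is a martingale sum. Its variance is at most $CEN_n(x)$, which is $O(n\xi_n)$ by Lemma A.1. □

We turn to Brownian motion. Write $D_hF(x)=h^{-1/2}(F(x+h)-F(x))$. For $I=[s,t]$ put $\Lambda_I=\Lambda_t-\Lambda_s$. Tanaka's formula gives
$$\Lambda_I(x+h)-\Lambda_I(x)=2m_I(x)-2r_I(x), \tag{A.3}$$
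$$m_I(x)=\int_I1_{(x,x+h]}(B_u)\,dB_u,\qquad r_I(x)=\int_{B_s}^{B_t}1_{(x,x+h]}(y)\,dy .$$
We write $m_t,r_t$ when $I=[0,t]$. The next lemma is a quantitative form of the classical result on unweighted local time.

**LEMMA A.2.** *Let $t,t'\le1$ and $0<h\le1$.*

*(i) For $p\ge2$, $\big(E|D_h\Lambda_t(x)|^p\big)^{2/p}\le C_pe^{-c_px^2}$ with $c_p>0$.*

*(ii) For nonrandom Borel $w$ with $|w|\le1$, and $w_h(y)=h^{-1}\int_{y-h}^yw$,*
$$E\Big|\int w\,D_h\Lambda_t\,D_h\Lambda_{t'}\,dx-4\int_0^{t\wedge t'}w_h(B_u)\,du\Big|\le Ch^{1/2}.$$

**Proof.** (i) We have $\langle m(x)\rangle_1\le h\Lambda^*$ and $|r_t(x)|\le h$, and both vanish unless $\sup_{u\le1}|B_u|\ge|x|-1$. Apply the Burkholder–Davis–Gundy (BDG) and Cauchy–Schwarz inequalities.

(ii) Since $E\|m_t\|^2=ht$ and $\|r_t\|^2\le h^2|B_t|$, dropping the terms in $r$ costs $O(h^{1/2})$ in mean. By Itô's product rule and stochastic Fubini, $4h^{-1}\int w\,m_tm_{t'}\,dx$ equals $4\int_0^{t\wedge t'}w_h(B_u)du$ plus two stochastic integrals. Their integrands are bounded by $4h^{-1}\int m^*(x)1_{(x,x+h]}(B_u)dx$, where $m^*=\sup_{u\le1}|m_u|$. By Cauchy–Schwarz and BDG, their variances are at most
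$$\frac Ch\int E\big[m^*(x)^2\langle m(x)\rangle_1\big]dx\le\frac Ch\int E\langle m(x)\rangle_1^2\,dx\le Ch\,E\Lambda^* .$$
The last step uses $\int\langle m(x)\rangle_1dx=h$. □

Let $\Pi_j$ be the orthogonal projection of $L^2(0,1)$ onto functions constant on the dyadic intervals of length $2^{-j}$. The main estimate concerns
$$\rho(j,k)=\|D_{2^{-k}}T\,\Pi_j\|^2 .$$
Its proof uses the matrix Freedman inequality, due to Oliveira and taken here from Tropp (2011, Theorem 1.2). Let $\Xi_1,\dots,\Xi_M$ be symmetric $d\times d$ martingale differences with $\lambda_{\max}(\Xi_i)\le R$, and let $\Sigma$ be the sum of the conditional expectations of the $\Xi_i^2$. Then, for $t,v>0$,
$$P\Big[\lambda_{\max}\Big(\sum_i\Xi_i\Big)\ge t,\ \|\Sigma\|\le v\Big]\le d\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big). \tag{A.4}$$

**LEMMA A.3.** *Almost surely there is a finite $C(\omega)$ such that, for all $j,k\ge0$,*
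$$\rho(j,k)\le C(\omega)\min\{2^k,\ 2^{j-k}+2^{j/4}\}.$$

**Proof.** Put $M=2^j$, $h=2^{-k}$ and $I_i=[i/M,(i+1)/M]$ for $0\le i<M$. Let $E_i$ denote conditioning on the past at time $i/M$. We always have $\rho(j,k)\le4\Lambda^*/h$. This settles the case $j\ge2k$, and any finite set of values of $k$.

*Step 1: the case $j\le k/8$.* Take $j=\lfloor k/8\rfloor$. By Lemma A.2(ii), the Gram matrix of the functions $\sqrt M\,D_h\Lambda_{I_i}$ differs from four times the identity by at most $CMh^{1/2}$ per entry in mean. The expected norm of the difference is thus at most $CM^3h^{1/2}\le C2^{-k/8}$. So almost surely $\rho(\lfloor k/8\rfloor,k)\le5$ for large $k$. As $\rho$ increases in $j$, this case is proved.

*Step 2: a counting bound.* We claim that, almost surely,
$$\Gamma:=\sup_j\sup_yM^{-1/2}\sum_{i<M}\psi\big(\sqrt M(y-B_{i/M})\big)<\infty .$$
For an integer $z$, call $i$ a visit to cell $z$ if $\sqrt MB_{i/M}\in[z,z+1)$. Call it calm if $B$ stays within $M^{-1/2}$ of $B_{i/M}$ on $I_i$. By the strong Markov property, successive visits are calm independently, with a fixed probability $p>0$. By Hoeffding's inequality, outside an event of probability $3M^2e^{-p^2\sqrt M/2}$, at least $p\nu/2$ of the first $\nu$ visits are calm, for all $|z|\le M$ and $\sqrt M\le\nu\le M$.

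Each calm visit spends time $1/M$ in a fixed interval of length $3M^{-1/2}$. A cell therefore has at most $3\Lambda^*\sqrt M$ calm visits before time 1. By Borel–Cantelli, for large $j$ every cell has at most $(1+6\Lambda^*/p)\sqrt M$ visits. Summing against $\psi$ proves the claim.

*Step 3: reduction to matrices.* Now let $k/8\le j\le2k$. For $u\in[0,h)$ put $x_l=u+lh$, $|l|\le h^{-2}$. Let $U_i$ be the vector with coordinates
$$\sqrt M\big(\Lambda_{I_i}(x_l+h)-\Lambda_{I_i}(x_l)\big).$$
Its dimension is $d\le3M^{16}$. Put $\lambda(u)=\|\sum_iU_iU_i^\top\|$. Suppose $k$ is so large that $\sup_{t\le1}|B_t|\le h^{-1}-2$. For $a=\sum_i\alpha_i\sqrt M\,1_{I_i}$ we then have $\|D_hTa\|^2=h^{-1}\int_0^h|\sum_i\alpha_iU_i|^2du$, and so
$$\rho(j,k)\le h^{-1}\int_0^h\lambda(u)\,du. \tag{A.5}$$

By Brownian scaling, the coordinates of $U_i$ are conditionally distributed as increments of $\Lambda_1$ along a grid of mesh $h\sqrt M\le1$. Lemma A.2(i) and Minkowski's inequality give
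$$E|U_i|^{2p}\le C_p\qquad(p\ge1). \tag{A.6}$$

For a unit vector $z\in\mathbb R^d$ put $\varphi=\sum_lz_l1_{(x_l,x_l+h]}$, so that $\|\varphi\|^2=h$. Let $\Delta B$ be the increment of $B$ over $I_i$. Apply the Itô isometry to the first term of (A.3) and Cauchy–Schwarz to the second:
$$\begin{aligned}E_i(z^\top U_i)^2&\le8M\int\varphi(y)^2\,E_i\Big[\Lambda_{I_i}(y)+|\Delta B|\,1\{|\Delta B|\ge|y-B_{i/M}|\}\Big]dy\\&\le C\sqrt M\int\varphi(y)^2\,\psi\big(\sqrt M(y-B_{i/M})\big)dy .\end{aligned}$$
Summing over $i$ gives, with an absolute constant $C_0$,
$$\Big\|\sum_iE_iU_iU_i^\top\Big\|\le C_0\Gamma Mh. \tag{A.7}$$

*Step 4: concentration.* Fix an integer $K$, and set
$$\mu=C_0KMh+M^{1/4},\qquad R=M^{1/8},\qquad\Theta_i=U_iU_i^\top1\{|U_i|^2\le R\}.$$
On $\{\Gamma\le K\}$, (A.7) gives $\|\sum E_i\Theta_i\|\le\mu$. Since $\Theta_i^2\preceq R\,\Theta_i$, it also gives $\|\sum E_i(\Theta_i-E_i\Theta_i)^2\|\le R\mu$. Use (A.4) with $t=\mu$, and (A.6) with $p=40$:
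$$P[\lambda(u)>2\mu,\ \Gamma\le K]\le3M^{16}e^{-3M^{1/8}/8}+\sum_iP\big[|U_i|^2>R\big]\le CM^{-4}.$$
By (A.6), $E\lambda(u)^2\le CM^2$. Hence $E[(\lambda(u)-2\mu)_+;\,\Gamma\le K]\le C/M$, uniformly in $u$. This bound is summable over the pairs $(j,k)$ with $k\le8j$. So, almost surely on $\{\Gamma\le K\}$, the right side of (A.5) exceeds $2\mu$ by a bounded amount. Take the union over $K$. □

**Proof of Theorem 3.1.** (i) Apply Lemma A.2(ii) and Borel–Cantelli to dyadic $t,t'$ and to a countable set of bounded continuous $w$ that contains 1 and is dense for locally uniform convergence. By bilinearity and the compactness of the range of $B$, almost surely (i) holds for all dyadic step functions $a$ and all continuous $w$. Work on this event and on that of Lemma A.3.

Let $a\in\mathcal R$ and $c_j=2^{j/4}\|a-\Pi_ja\|$. Since
$$\|a-\Pi_ja\|^2\le2^j\iint_{|t-s|\le2^{-j}}(a_t-a_s)^2ds\,dt,$$
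condition (3.1) gives $c_j\to0$. Write $a-\Pi_Ja=\sum_{j\ge J}(\Pi_{j+1}a-\Pi_ja)$. By Lemma A.3,
$$\begin{aligned}\|D_{2^{-k}}T(a-\Pi_Ja)\|&\le\sum_{j\ge J}\rho(j+1,k)^{1/2}\,2^{-j/4}c_j\\&\le C(\omega)\sum_{j\ge J}\big(2^{-j/8}+2^{-|j-2k|/4}\big)c_j\le C(\omega)\sup_{j\ge J}c_j .\end{aligned} \tag{A.8}$$
This tends to zero as $J\to\infty$, uniformly in $k$. So (i) passes from $\Pi_Ja$ to $a$.

(ii) List the dyadic times as $t_1,t_2,\dots$. By Lemma A.2(i), $\sum_m2^{-m}\int(D_{2^{-k}}\Lambda_{t_m})^4dx$ has expectation bounded in $k$. By Fatou's lemma it is almost surely bounded along a random subsequence, which does not depend on $a$. Restrict $k$ to this subsequence.

Put $F_k=D_{2^{-k}}Ta$. For any Borel set $A$, (A.8) and Hölder's inequality give
$$\|F_k1_A\|\le C(\omega)\sup_{j\ge J}c_j+C(\omega,a,J)\,|A|^{1/4}.$$
Thus the $F_k^2$ are uniformly integrable. By Lusin's theorem, (i) then extends along the subsequence to indicators $w$ of bounded Borel sets.

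Take $A=\{x\in B([0,1]):Ta(x)=0\}$. The function $F_k$ vanishes on $A\cap(A-2^{-k})$, and $|A\setminus(A-2^{-k})|\to0$. Using uniform integrability again,
$$4\int_0^11_A(B_t)\,a_t^2\,dt=\lim_k\int_AF_k^2\,dx=0.\qquad\square$$

**Proof of Corollary 3.2.** For $s\ge1/4$ we have $H^s\subset\mathcal R$, and Theorem 3.1 gives injectivity. For the converse, put $\Lambda'=\Lambda_{[0,1/2]}$ and $\Lambda''=\Lambda_{[1/2,1]}$, and define
$$a_t=\Lambda''(B_t)\quad(t\le1/2),\qquad a_t=-\Lambda'(B_t)\quad(t>1/2).$$
Then $Ta=\Lambda''\Lambda'-\Lambda'\Lambda''=0$. Almost surely $\Lambda''(B_{1/2})>0$, so $a\ne0$. On each half of $[0,1]$, $a$ is Hölder of every order below $1/4$. Hence $a\in H^s$ for all $s<1/4$. The density statement follows from the Hahn–Banach theorem and the reflexivity of $H^s$. □

**Proof of Theorem 4.1.** Under (A.1), $X_t=X_0+B_{A_t}$ for a Brownian motion $B$, where $A_t=\int_0^t\sigma_s^2ds$ is bi-Lipschitz and $A_1\le K^2$. For bounded functions, (3.1) is preserved by bi-Lipschitz changes of time and by extension by zero. By scaling, Theorem 3.1 holds on $[0,K^2]$. It therefore holds for $X$ and all bounded $a\in\mathcal R$, with $Ta(x)=\int_0^1a_t\,dL_t(x)$ and with $\sigma_t^2dt$ in place of $dt$. The bounded elements of $\mathcal R$ are closed under products and Lipschitz maps, so $\sigma^{-2}\in\mathcal R$.

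(i) We have $L_1=T1$, $\ell=T\sigma^{-2}$ and
$$D_hV(x)=\frac{D_hL_1(x)-V(x)D_h\ell(x)}{\ell(x+h)} .$$
On the support of $w$, $V$ is continuous and $\ell(x+h)/\ell(x)\to1$ uniformly. Expand the square and apply Theorem 3.1(i), with polarization, to the weights $w\ell^{-2}$, $wV\ell^{-2}$ and $wV^2\ell^{-2}$. The limit is
$$4\int_0^1\frac{w(X_t)}{\ell(X_t)^2}\Big(1-\frac{V(X_t)}{\sigma_t^2}\Big)^2\sigma_t^2\,dt,$$
which is the stated expression by the occupation formula.

(ii) The path $v(X_t)$ is Hölder of order greater than $1/4$, so $a_t=1-v(X_t)/\sigma_t^2$ is a bounded element of $\mathcal R$. By (2.1), $Ta$ vanishes on $\{x\in O:V(x)=v(x)\}$. Theorem 3.1(ii) gives $\int_0^1a_t^2\,dL_t(x)=0$ for almost every $x$ in this set. The converse is immediate from (2.1).

(iii) By (ii) with $v=v^*$, the jointly measurable set $\{(\omega,x):\omega\in E_x,\ V(x)=v^*(x)\}$ has almost all its $\omega$-sections null. By Fubini, for almost every $x$ we have $V(x)\ne v^*(x)$ almost surely on $E_x$. On that event Theorem 2.1 gives
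$$\frac{Z_n(x)^2}{n\xi_n}\to\ell(x)\Big(\frac{V(x)}{v^*(x)}-1\Big)^2>0.\qquad\square$$

Theorem 4.2 needs a finer bound on the discretization error than (A.2). We obtain it from a Poisson equation, a device used for discretized local times by Jacod (1998).

**LEMMA A.4.** *Assume (A.1) and $|\sigma_t-\sigma_s|\le K|t-s|^{\gamma'}$ on $[0,1]$, and let $0<\gamma<\gamma'<1/4$. Let $\theta$ be the indicator of $(0,\infty)$ or of $[0,\infty)$. Put $a=\sigma^2-1$ and*
$$R_n(c)=n\int_0^1\big[\theta(X_s-c)-\theta(X_{\lfloor ns\rfloor/n}-c)\big]a_s\,ds .$$
*Then $\sup_cE|R_n(c)|\le Cn^{1/2-\gamma}$.*

**Proof.** Let $q$ have Fourier transform
$$\hat q(\omega)=\frac1\lambda-\frac1{e^\lambda-1},\qquad\lambda=\omega^2/2 .$$
This function is smooth and integrable, with all derivatives integrable, and $\hat q(0)=1/2$. So $q$ is continuous and decays faster than any power. Put $Q(u)=\int_{-\infty}^uq$ and $G=\theta-Q$. Then
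$$G=\theta/2+O(\psi). \tag{A.9}$$
With $P_s$ the Brownian semigroup, we also have
$$\int_0^1P_s\theta\,ds-\theta=P_1G-G. \tag{A.10}$$
Indeed, after adding $\theta$, both sides are continuous and vanish at $-\infty$, and both derivatives have Fourier transform $(1-e^{-\lambda})/\lambda$.

A subscript $i$ now refers to time $i/n$. Put $u_i=\sqrt n(X_i-c)$ and
$$e_i=n\int_{i/n}^{(i+1)/n}[\theta(X_s-c)-\theta(X_i-c)]\,ds,\qquad d_i=G(u_{i+1}/\sigma_i)-G(u_i/\sigma_i).$$
Only steps in which $X$ hits $c$ contribute to $R_n(c)-\sum a_ie_i$, and each contributes $O(n^{-\gamma})$. By Lemma A.1 it suffices to bound $\sum a_i(e_i-d_i)$ and $\sum a_id_i$.

*The first sum.* By (A.9) and Lemma A.1, $E\sum(e_i^2+d_i^2)\le C\sqrt n$. The martingale part of the sum is therefore $O(n^{1/4})$ in $L^2$.

For the conditional means, replace $X_s$ on step $i$ by $\bar X_s=X_i+\sigma_i(W_s-W_{i/n})$. By (A.10), $e_i-d_i$ then has conditional mean zero. By BDG with a high moment, $\sqrt n\sup_s|X_s-\bar X_s|\le n^{-\gamma}$ outside an event of conditional probability $C/n$. Suppose this bound holds. The replacement then changes the term in $Q$ by at most $Cn^{-\gamma}\psi(u_{i+1})$. It changes $\theta$ at time $(i+s)/n$ only if $\sqrt n|\bar X_{(i+s)/n}-c|\le n^{-\gamma}$. This Gaussian event has conditional probability at most $Cn^{-\gamma}s^{-1/2}\psi(u_i)$, for $0<s\le1$. Hence
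$$E\sum_i|E_i(e_i-d_i)|\le C+Cn^{-\gamma}E\sum_{i\le n}\psi(u_i)\le Cn^{1/2-\gamma}.$$

*The second sum.* Put $G_i=G(u_i/\sigma_i)$. As $\theta$ is scale invariant and $|uq(u)|\le C\psi(u)$,
$$d_i=G_{i+1}-G_i+O\big(n^{-\gamma}\psi(u_{i+1})\big).$$
Lemma A.1 handles the error term. Let $a_i^{(l)}$ be the value of $a$ at index $2^l\lfloor i/2^l\rfloor$, so that
$$a_i=a_0+\sum_{l\ge0:\,2^l<n}\big(a_i^{(l)}-a_i^{(l+1)}\big).$$
The $l$-th term is constant on blocks of duration $\delta=2^l/n$, and is $O(\delta^\gamma)$. On each block $\sum(G_{i+1}-G_i)$ telescopes. By (A.9), the result is at most the indicator that $X$ hits $c$ in the block, plus $C\psi(u_i)$ at each endpoint. Since $\psi(u_i)\le\psi((X_i-c)/\sqrt\delta)$, Lemma A.1 bounds the expected total over the blocks by $C\delta^{-1/2}$; a final incomplete block adds $O(1)$. Therefore
$$E\Big|\sum_ia_i(G_{i+1}-G_i)\Big|\le C+C\sum_{l\ge0}(2^l/n)^{\gamma-1/2}\le Cn^{1/2-\gamma}.\qquad\square$$

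**Proof of Theorem 4.2.** (i) Both $\Lambda$ and $B$ are locally Hölder of every order below $1/2$, and $A$ is Lipschitz. The claim follows from (4.1).

(ii) On $\Omega_0$, for every bounded Borel $\varphi$,
$$\int_0^1\varphi(B_u)f(B_u)g(\Lambda_u(B_u))\,du=\int\varphi(x)f(x)\int_0^{\Lambda_1(x)}g(y)\,dy\,dx=0,$$
because $\Lambda_1\ge\eta$ on the support of $f$. Taking $\varphi=1$ gives $A_1=1$. The substitution $u=A_t$ then gives
$$\int_0^1\varphi(X_t)(\sigma_t^2-1)\,dt=0\quad\text{for all }\varphi. \tag{A.11}$$
So the continuous functions $L_1$ and $\ell$ coincide, and $V=1$ on $O$. For $|x|\le r$, the variance at visits to $x$ is $1/(1+g(L_t(x)))$, and $L_t(x)$ runs through $[0,\eta]$. This proves the remaining claims.

(iii) Take $\gamma=\beta/2$ and $\gamma'\in(\gamma,1/4)$. Freeze $\sigma$ when its $\gamma'$-Hölder constant first exceeds $K$. By (i), this changes $X$ with probability tending to zero as $K\to\infty$. We may thus use the assumptions of Lemma A.4 in the estimates below. For a level $x$, define the martingale
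$$Y_t^n(x)=\frac{2n}{\sqrt{2n\xi_n}}\int_0^t1_{\lfloor ns\rfloor}\,(X_s-X_{\lfloor ns\rfloor/n})\,dX_s .$$
By Itô's formula,
$$\sum_i1_i(n\Delta_i^2-1)=\sqrt{2n\xi_n}\,Y_1^n(x)+n\int_0^11_{\lfloor ns\rfloor}(\sigma_s^2-1)\,ds .$$
On $\Omega_0$, (A.11) shows that the last term equals $R_n(x+\xi_n)-R_n(x-\xi_n)$, with the appropriate $\theta$ at each endpoint. By Lemma A.4 it is $O_p(n^{(1-\beta)/2})=o_p(\sqrt{n\xi_n})$. Moreover $\hat\sigma_n^2-1=O_p(n^{-1/2})$ on $\Omega_0$. With Theorem 2.1 we obtain
$$Z_n(x)=\frac{Y_1^n(x)}{\sqrt{2L_1(x)}}+o_p(1)\quad\text{on }\Omega_0\cap\{x\in O\}. \tag{A.12}$$

The variable $4n^2\int_{i/n}^{(i+1)/n}(X_s-X_{i/n})^2\sigma_s^2ds$ has conditional mean $2\sigma_{i/n}^4+O(n^{-\gamma})$ and bounded conditional variance. By (A.2), in probability,
$$\langle Y^n(x)\rangle_t\to2\int_0^t\sigma_s^2\,dL_s(x).$$
The brackets between distinct levels vanish for large $n$. Also
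$$E|\langle Y^n(x),X\rangle_t|\le C(n\xi_n)^{-1/2}n^{-1/2}EN_n(x)=O(\sqrt{\xi_n}).$$

We now use the stable martingale limit theorem (Jacod and Shiryaev, 2003, Theorem IX.7.3) in the following form. Let square integrable martingales be stochastic integrals with respect to $X$. If their bracket matrices converge in probability to a continuous process, and their brackets with $X$ tend to zero, then they converge stably to a centered conditionally Gaussian process with that covariance. By (A.12), this gives the stated limit at the levels in $O$, with
$$\kappa(x)=\frac1{L_1(x)}\int_0^1\sigma_s^2\,dL_s(x)=1+\frac1{L_1(x)}\int_0^\eta\frac{f(x)^2g(y)^2}{1+f(x)g(y)}\,dy .$$
Here we used $1/(1+z)=1-z+z^2/(1+z)$ and $\int g=0$. The last integrand lies in $[0,1/2]$, and $L_1(x)\ge\eta/\varepsilon$ wherever $f(x)\ne0$. Thus $1\le\kappa\le1+\varepsilon$.

Finally, on $\Omega_0$ the range of $X$ is $B([0,1])$. Almost surely a fixed level either lies in $O$ or lies outside this compact set, and in the second case $Z_n(x)=0$ for large $n$. □

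**Proof of Proposition 4.3.** The hypothesis gives (A.11) almost surely, and in particular $\int_0^1\sigma_s^2ds=1$. Fix $t<1$ and a closed interval $J$. After time $t$, the increments of $X$ are those of a Brownian motion independent of the past, run for at most one unit of time. So on $\{X_t\notin J\}$ there is positive conditional probability that $X$ avoids $J$ on $[t,1]$. In that case (A.11) gives
$$\int_0^t1_J(X_s)(\sigma_s^2-1)\,ds=0 .$$
This integral is known at time $t$, so it vanishes almost surely on $\{X_t\notin J\}$. As a function of $J$ it is an atomless signed measure. Letting $J$ range over intervals with rational endpoints shows that this measure is zero. Thus $\int_0^t(\sigma_s^2-1)ds=0$ for all rational $t<1$, and right continuity completes the proof. □
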